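# Approximable Means Greedily Approximable: A Classification of Cardinality-Constrained Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of monotone objectives can be maximized within a constant factor under a cardinality constraint. We answer this for every class that contains the modular functions and is closed under minors, sums and truncation. On each such class, the greedy algorithm is within a factor of $\frac{e}{e-1}$ of the best randomized algorithm that makes subexponentially many value queries, and this factor is tight. A constant approximation exists if and only if the class is $\gamma$-$\alpha$-augmentable, a condition that Disser and Weckbecker showed to be sufficient. If the class is also closed under normalization, then the greedy algorithm is exactly optimal, with ratio $\frac{e^\gamma}{e^\gamma-1}$, where $\gamma$ is the submodularity ratio of the class. For classes with rational generators, the lower bounds extend to objectives given by circuits, unless $\mathrm{NP}=\mathrm{RP}$.

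## 1. Introduction

An *objective* is a monotone function $f\colon 2^U\to\mathbb R_{\ge0}$ on a finite set $U$ with $n$ elements. Given an objective and $k\in[n]:=\{1,\dots,n\}$, we want to solve

$$\max\{f(S) : S\subseteq U,\ |S|\le k\}.$$

Let $S^*_k$ be an optimum solution, and let $f(y\mid X):=f(X\cup\{y\})-f(X)$ be the *gain* of $y$ at $X$. The *greedy algorithm* starts with $S^G_0=\emptyset$ and obtains $S^G_{i+1}$ from $S^G_i$ by adding an element of largest gain. Ties are broken adversarially, and $S^G_i:=U$ for $i>n$.

We compare two numbers for a class $\mathcal F$ of objectives.

- The *greedy ratio* $\rho^G(\mathcal F)$ is the infimum of all $\rho$ with $\rho f(S^G_k)\ge f(S^*_k)$ for all $f\in\mathcal F$ and all $k$.
- The *optimal ratio* $\rho^*(\mathcal F)$ is the infimum of all $\rho$ such that some randomized algorithm with $2^{o(n)}$ value queries returns a feasible set $S$ with $\rho\,\mathbb E f(S)\ge f(S^*_k)$, for all $f\in\mathcal F$ and all $k$. The algorithm may depend on $\mathcal F$, may query sets of any size, and has unlimited computing time.

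We set $\inf\emptyset=1/0=\infty$. Clearly, $\rho^*(\mathcal F)\le\rho^G(\mathcal F)$.

The greedy ratio is bounded for submodular functions [17], for functions of bounded submodularity ratio [4], for $\alpha$-augmentable functions [2], and for weighted rank functions of independence systems of bounded rank quotient [14]. Disser and Weckbecker found one condition that explains all of these cases.

**Definition 1.1** ([5]). Let $\gamma\in(0,1]$ and $\alpha\ge\gamma$. An objective $f$ is *$\gamma$-$\alpha$-augmentable* if all $X,Y\subseteq U$ with $Y\not\subseteq X$ satisfy

$$|Y|\cdot\max_{y\in Y}f(y\mid X)\ \ge\ \gamma f(X\cup Y)-\alpha f(X).$$

It is *weakly* $\gamma$-$\alpha$-augmentable if this holds for the sets $X=S^G_i$ of every greedy run, up to and including the first one at which all gains vanish.

Since gains are nonnegative, the condition is preserved when we multiply both parameters by a number in $(0,1]$. It is also preserved when we increase $\alpha$. So whenever it holds for some parameters, it holds for some parameters with $\alpha=1$. We let $a(\mathcal F)$ be the largest $\gamma$ such that all members of $\mathcal F$ are $\gamma$-$1$-augmentable, with $a(\mathcal F):=0$ if there is none. We define $\tilde a(\mathcal F)$ in the same way for the weak variant.

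The stated goal of [5] is to characterize the problems that the greedy algorithm approximates, preferably by a property that does not refer to the algorithm. Behind this lies a more basic question: when the greedy algorithm performs badly on a class, can another algorithm do better?

**Our results.** We first show that the condition of [5] is necessary for the greedy algorithm. Call a class *hereditary* if it is closed under deleting elements and under adding a new element that contributes a fixed amount $w\ge0$ to every set containing it. Examples are the objectives of weighted matching, of knapsack, and of the multi-commodity flow problem in [5], as well as the weighted rank functions of rank quotient at least $q$.

**Theorem 1.2.** *Every hereditary class $\mathcal F$ satisfies*

$$\frac1{\tilde a(\mathcal F)}\le\rho^G(\mathcal F)\le\frac e{e-1}\cdot\frac1{\tilde a(\mathcal F)}.$$

Thus no generalization of weak augmentability can capture an additional hereditary problem. Our main result compares the greedy algorithm with all other algorithms. It applies to classes that share three standard closure properties of monotone submodular functions.

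**Definition 1.3.** A class $\mathcal F$ is *closed* if it is invariant under renaming elements, contains the modular functions $S\mapsto\sum_{u\in S}w_u$ with $w\ge0$, and contains the following for all $f,g\in\mathcal F$ with ground sets $U_f,U_g$:

- **(C1)** the *minor* $S\mapsto f(X\cup S)$ on the ground set $Y$, for disjoint $X,Y\subseteq U_f$;
- **(C2)** the *sum* $S\mapsto\lambda f(S\cap U_f)+\mu g(S\cap U_g)$ on $U_f\cup U_g$, for $\lambda,\mu\ge0$;
- **(C3)** the *truncation* $\min\{f,c\}$, for $c\ge0$.

A closed class is *normal* if it contains $f-f(\emptyset)$ for each of its members $f$.

The submodular objectives form a normal class, and so do the objectives with submodularity ratio at least $\gamma$. The subadditive objectives form a closed class, and so do the objectives within a factor $1+\varepsilon$ of a submodular one. Every set of objectives *generates* a smallest closed class and a smallest normal class.

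**Theorem 1.4.** *Every closed class $\mathcal F$ satisfies*

$$\frac1{a(\mathcal F)}\ \le\ \rho^*(\mathcal F)\ \le\ \rho^G(\mathcal F)\ \le\ \frac e{e-1}\cdot\frac1{a(\mathcal F)}.$$

*In particular, $\rho^G(\mathcal F)\le\frac e{e-1}\rho^*(\mathcal F)$, and the following are equivalent:*

1. *Some algorithm with $2^{o(n)}$ queries has a bounded ratio on $\mathcal F$.*
2. *The greedy algorithm has a bounded ratio on $\mathcal F$.*
3. *There are $\gamma$ and $\alpha$ such that all members of $\mathcal F$ are $\gamma$-$\alpha$-augmentable.*

The third condition uses the strong variant of Definition 1.1, so it does not mention greedy solutions.

For normal classes we determine both ratios exactly. The *submodularity ratio* $\gamma(\mathcal F)$ is the largest $\gamma\in[0,1]$ with $\sum_{y\in Y}f(y\mid X)\ge\gamma\,(f(X\cup Y)-f(X))$ for all $f\in\mathcal F$ and all disjoint $X,Y$.

**Theorem 1.5.** *The greedy algorithm is optimal on every normal class $\mathcal F$. With $\gamma=\gamma(\mathcal F)$,*

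$$\rho^*(\mathcal F)=\rho^G(\mathcal F)=\frac{e^\gamma}{e^\gamma-1}.$$

This was known for the class of all submodular objectives [16] and, for polynomially many queries, for the class of all objectives with submodularity ratio at least $\gamma$ [12]. Theorem 1.5 shows that no further structure can help, provided that it survives our operations. For instance, the single function on two elements with values $0,1,1,2/\gamma$ generates a normal class that is as hard as the entire class in [12].

Without normality, the greedy algorithm need not be optimal, and the constant in Theorem 1.4 cannot be improved.

**Theorem 1.6.** *For every $\varepsilon\in(0,\frac17)$ there is a closed class $\mathcal F$ with*

$$(1-7\varepsilon)\,\frac e{e-1}\,\rho^*(\mathcal F)\le\rho^G(\mathcal F)<\infty.$$

We also extend Theorems 1.4 and 1.5 to algorithms that may exceed the cardinality bound (Section 3.2) and to objectives given by circuits (Section 3.3). Finally, we show that the equivalence in Theorem 1.4 fails if any one of (C1)–(C3) is dropped (Section 4.1).

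**Related Work.** Edmonds [7] characterized the independence systems on which the greedy algorithm is optimal for all weights. The rank quotient gives an approximate version of this characterization [14]. Theorem 1.2 is an analogue for general objectives. Theorems 1.4 and 1.5 are closer in spirit to Raghavendra's theorem [18] that, under the Unique Games Conjecture, one algorithm is optimal for every constraint satisfaction problem.

Lower bounds against all algorithms have been proved for many individual classes. Besides [12, 16], these include explicit coverage functions [8], functions of bounded curvature [19], sums of a submodular and a supermodular function [1], and approximately submodular functions [13]; see also [15] for subadditive welfare maximization. For bounded curvature the greedy algorithm can be beaten [19]. This is consistent with our results, because truncation does not preserve curvature. Our results are also specific to cardinality constraints: under matroid constraints, a bounded submodularity ratio no longer suffices for the greedy algorithm [10].

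We hide a random optimum behind a function of $|S|$, as Nemhauser and Wolsey [16] did, and we symmetrize a small example, as in Vondrák's symmetry gap method [21]. These constructions adjust a function and then verify the inequalities that define the class. For an arbitrary closed class there are no such inequalities to verify, and we cannot subtract an unwanted term. The new step is to start from a *minimal* violation of augmentability. After symmetrization, such a violation is convex near the empty set, so it can be disguised exactly by *adding* truncated modular functions. The transfer to circuits uses the list-decoding idea of Dobzinski and Vondrák [6].

## 2. Augmentability and the Greedy Algorithm

In this section, we prove Theorem 1.2 and the upper bounds in Theorems 1.4 and 1.5. All upper bounds follow from the analysis in [5], which we repeat for an arbitrary number of steps.

**Lemma 2.1.** *Let $0<\gamma\le\alpha\le1$, and let $f$ be weakly $\gamma$-$\alpha$-augmentable. For all $k$ and $\ell$,*

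$$f(S^G_\ell)\ge\frac\gamma\alpha\bigl(1-e^{-\alpha\ell/k}\bigr)f(S^*_k).$$

*Proof.* The numbers $D_i:=\frac\gamma\alpha f(S^*_k)-f(S^G_i)$ do not increase, and we may assume $D_\ell>0$. Let $i<\ell$, and suppose that the first $i$ greedy steps had positive gain. Since $D_i>0$, we have $S^*_k\not\subseteq S^G_i$. Definition 1.1 with $Y=S^*_k$ shows that the next gain is at least $\alpha D_i/k>0$. By induction,

$$D_\ell\le(1-\alpha/k)^\ell D_0\le e^{-\alpha\ell/k}\,\tfrac\gamma\alpha f(S^*_k).\qquad\square$$

*Proof of Theorem 1.2.* The upper bound is Lemma 2.1 with $\alpha=1$ and $\ell=k$.

For the lower bound, assume $\rho:=\rho^G(\mathcal F)<\infty$. Let $f\in\mathcal F$, let $X=S^G_i$ for some greedy run, and let $Y\not\subseteq X$. Set $m:=|Y\setminus X|$ and $w:=\max_{y\in Y}f(y\mid X)$. Delete all elements outside $X\cup Y$. The first $i$ steps still form a greedy run, with gains $\delta_1,\dots,\delta_i$, and the next gain is $\delta_{i+1}=w$. Let $\delta_j$ be the smallest of these $i+1$ gains.

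Add $k:=i+m$ new elements that contribute $\delta_j$ each. On the resulting member of $\mathcal F$, the greedy algorithm may repeat its first $j-1$ steps and then select only new elements. After $k$ steps, its value is

$$f(S^G_{j-1})+(i-j+1)\delta_j+m\delta_j\le f(X)+|Y|w.$$

The set $X\cup Y$ is feasible, so $f(X\cup Y)\le\rho\,(f(X)+|Y|w)$. Hence $f$ is weakly $\frac1\rho$-$1$-augmentable. $\square$

### 2.1. Augmentability on Average

For closed classes, we can replace Definition 1.1 by a linear condition. Call $f$ *$\gamma$-$\alpha$-augmentable on average* if all disjoint $X,Y\subseteq U$ satisfy

$$\sum_{y\in Y}f(y\mid X)\ge\gamma f(X\cup Y)-\alpha f(X).\tag{2.1}$$

This implies $\gamma$-$\alpha$-augmentability. For $\alpha=\gamma$, it says that the submodularity ratio is at least $\gamma$. Lemma 2.1 therefore gives the upper bounds in Theorems 1.4 and 1.5, with $\alpha=1$ and $\alpha=\gamma$, respectively.

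**Lemma 2.2.** *Let $\gamma\in(0,1]$ and $\alpha\ge\gamma$.*

1. *The objectives that satisfy (2.1) form a closed class, which is normal if $\alpha=\gamma$.*
2. *If all members of a closed class are $\gamma$-$\alpha$-augmentable, then they all satisfy (2.1).*

*Proof.* Modular functions satisfy (2.1). Minors and sums preserve it, and for $\alpha=\gamma$ so does subtracting a constant.

Let $f$ satisfy (2.1), and let $f'=\min\{f,c\}$. If $f(X)\ge c$, or if $f(X\cup\{y\})\ge c$ for some $y\in Y$, then

$$\sum_{y\in Y}f'(y\mid X)\ge c-f'(X)\ge\gamma\,(c-f'(X))\ge\gamma f'(X\cup Y)-\alpha f'(X).$$

Otherwise, truncation changes no term of (2.1) except possibly $f(X\cup Y)$, which it decreases. This proves the first claim.

For the second claim, we may assume $Y\ne\emptyset$. Average the minor $S\mapsto f(X\cup S)$ over all permutations of $Y$. The result lies in the class, and each of its gains at $\emptyset$ equals $\frac1{|Y|}\sum_{y\in Y}f(y\mid X)$. Applying Definition 1.1 to the pair $(\emptyset,Y)$ gives (2.1). $\square$

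Consequently, the parameters in our theorems can be read off any nonempty set $\Gamma$ of generators. For example, the closed class $\mathcal F$ generated by $\Gamma$ has

$$a(\mathcal F)=\inf_{f\in\Gamma}\ \min_{X\cap Y=\emptyset}\frac{f(X)+\sum_{y\in Y}f(y\mid X)}{f(X\cup Y)},$$

where $\frac00:=1$.

## 3. Lower Bounds for Arbitrary Algorithms

In this section, we turn a single violation of (2.1) into a lower bound for all algorithms. Throughout, $\mathcal F$ is a closed class.

### 3.1. Minimal Violations

An objective $h$ on a ground set $Y$ has a unique expansion $h(S)=\sum_{W\subseteq S}d_W$ with real coefficients. Write $c_i(h):=\sum_{|W|=i}d_W$. Thus $c_0(h)=h(\emptyset)$ and $c_1(h)=\sum_y h(y\mid\emptyset)$, while $c_2(h)$ measures the total complementarity of pairs.

**Lemma 3.1.** *Let $0<\gamma\le\alpha\le1$, and suppose that $f\in\mathcal F$ violates (2.1). Then some rescaled minor $h\in\mathcal F$ of $f$, with ground set $Y$, satisfies*

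$$h(Y)=1,\qquad\alpha c_0(h)+c_1(h)<\gamma,\qquad c_2(h)>0.$$

*Proof.* Choose a violating pair $(X,Y)$ with $|Y|$ minimum. Then $f(X\cup Y)>0$, and $Y\neq\emptyset$ because $\alpha\ge\gamma$. The function $h(S):=f(X\cup S)/f(X\cup Y)$ on $Y$ has the first two properties.

Let $y\in Y$. By minimality, the pair $(X\cup\{y\},Y\setminus\{y\})$ satisfies (2.1). Therefore

$$\gamma\le\alpha h(\{y\})+\sum_{y'\ne y}h(y'\mid\{y\})=\alpha c_0(h)+c_1(h)-(1-\alpha)d_{\{y\}}+\sum_{y'\ne y}d_{\{y,y'\}}.$$

Since $\alpha\le1$ and $d_{\{y\}}\ge0$, the last sum is positive. Summing over $y$ gives $2c_2(h)>0$. $\square$

The next lemma uses this complementarity to prescribe the values of an objective on all small sets, while keeping the value of the whole set large.

**Lemma 3.2.** *Let $h\in\mathcal F$ have ground set $Y$ and $h(Y)=1$. Suppose that $c_2(h)>0$ or that $h$ is modular, and let $s>c_1(h)$. The following holds for all sufficiently small $\beta>0$ and all $k\ge\max\{|Y|,4\}$.*

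*Let $O$ be a set of size $k$, let $r:=\lfloor\beta k\rfloor$, and let $p_0\ge\dots\ge p_{r-1}\ge s/k$. Then there is $g\in\mathcal F$ with ground set $O$ such that $g(O)\ge1$ and*

$$g(B)=c_0(h)+\sum_{j=0}^{|B|-1}p_j\qquad\text{for all }B\subseteq O\text{ with }|B|\le\beta k.$$

*Proof.* Write $c_i:=c_i(h)$ and $(j)_i:=j(j-1)\cdots(j-i+1)$. Let $g_1(B)$ be the average of $h(\pi^{-1}(B))$ over all injections $\pi\colon Y\to O$. By (C2), we have $g_1\in\mathcal F$, and clearly $g_1(O)=1$.

A random injection maps a fixed set of size $i$ into $B$ with probability $(|B|)_i/(k)_i$. Hence $g_1(B)=G(|B|)$, where

$$G(j):=\sum_{i=0}^{|Y|}c_i\frac{(j)_i}{(k)_i}.$$

Let $\Delta_j:=G(j+1)-G(j)$. We claim that

$$\Delta_0\le\Delta_1\le\dots\le\Delta_{r-1}\le s/k.\tag{3.1}$$

If $h$ is modular, then all $\Delta_j$ equal $c_1/k$. Otherwise, let $C:=\sum_i i^2|c_i|$ and assume $\beta\le\min\{\frac12,\frac{c_2}C,\frac{s-c_1}{2C}\}$. From $(j+1)_i-(j)_i=i\,(j)_{i-1}$ we get

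$$k\Delta_j=c_1+\sum_{i=2}^{|Y|}i\,c_i\frac{(j)_{i-1}}{(k-1)_{i-1}},$$

$$k(k-1)(\Delta_{j+1}-\Delta_j)=2c_2+\sum_{i=3}^{|Y|}i(i-1)\,c_i\frac{(j)_{i-2}}{(k-2)_{i-2}}.$$

For $j\le\beta k$, each fraction in these sums lies between $0$ and $j/(k-2)\le2\beta$. So the first expression is at most $c_1+2\beta C\le s$, and the second is at least $2c_2-2\beta C\ge0$. This proves (3.1).

Set $q_j:=p_j-\Delta_j$ for $j<r$, and $q_r:=0$. By (3.1), we have $q_0\ge\dots\ge q_r=0$. By (C2) and (C3), the class $\mathcal F$ contains

$$g_2(B):=\sum_{j=0}^{r-1}(q_j-q_{j+1})\min\{|B|,j+1\}.$$

When $|B|$ grows from $j$ to $j+1\le r$, this function grows by $q_j$. Thus $g:=g_1+g_2$ has the required values. $\square$

### 3.2. Hiding the Optimum

For $t\in\mathbb N$, define $\rho^G_t$ and $\rho^*_t$ like $\rho^G$ and $\rho^*$, except that the algorithm may select $tk$ elements. Its solution is still compared with $S^*_k$. The case $t=1$ is the original problem.

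**Definition 3.3.** A *hiding family* in $\mathcal F$ consists of constants $\beta\in(0,1]$ and $L\ge1$ and, for every sufficiently large $k$, of

- a non-decreasing function $\psi_k\colon\mathbb N_0\to[0,1]$, and
- an objective $f_{U,O}\in\mathcal F$ on $U$, for every finite set $U$ and every $O\subseteq U$ of size $k$.

We require that $f_{U,O}\le1$, that $f_{U,O}(O)=1$, and that $f_{U,O}(S)=\psi_k(|S|)$ unless $S$ *reveals* $O$. Here $S$ reveals $O$ if $|S|\le Lk$ and $|S\cap O|>\beta k$.

**Lemma 3.4.** *If $\mathcal F$ contains a hiding family, then $1/\rho^*_t(\mathcal F)\le\limsup_{k\to\infty}\psi_k(tk)$.*

*Proof.* Let $U$ have $n=\lceil4^{1/\beta}L\rceil k$ elements, and choose $O$ uniformly at random. Let $r=\lfloor\beta k\rfloor$. A fixed set $S$ reveals $O$ with probability at most

$$\binom k{r+1}\Bigl(\frac{Lk}n\Bigr)^{r+1}\le2^k\cdot4^{-k}=2^{-k}.$$

Consider an algorithm that makes at most $Q=2^{o(n)}=2^{o(k)}$ queries, and fix its random bits. Run it for at most $Q$ queries, answering each query $S$ with $\psi_k(|S|)$. The queries and the output, if any, are at most $Q+1$ sets that do not depend on $O$.

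With probability at least $1-(Q+1)2^{-k}$, none of these sets reveals $O$. In that case, the run on $f_{U,O}$ is identical, and its output has value at most $\psi_k(tk)$. Averaging over the random bits, we find a set $O$ for which the expected value is at most $\psi_k(tk)+o(1)$. The optimum is $1$. $\square$

Let $a_t(\mathcal F)$ be the largest $a\in(0,1]$ such that all members of $\mathcal F$ are $\frac at$-$\frac1t$-augmentable, or $0$ if there is none. Since $a_1(\mathcal F)=a(\mathcal F)$, the next proposition completes the proof of Theorem 1.4.

**Proposition 3.5.** *For every $t\in\mathbb N$, we have $\rho^*_t(\mathcal F)\ge1/a_t(\mathcal F)$.*

*Proof.* The objective $\min\{|S|,1\}$ shows that $\rho^*_t(\mathcal F)\ge1$, so assume $a_t(\mathcal F)<1$. Let $a_t(\mathcal F)<a\le1$. Some member of $\mathcal F$ violates (2.1) with $\gamma=a/t$ and $\alpha=1/t$. Lemma 3.1 yields $h$ with $c_0+tc_1<a$ and $c_2>0$.

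Choose $s>c_1$ with $c_0+ts<a$. Take $\beta$ and $g$ from Lemma 3.2, with all $p_j=s/k$. Define

$$f_{U,O}(S):=\min\Bigl\{1,\ g(S\cap O)+\frac sk|S\setminus O|\Bigr\},\qquad\psi_k(j):=\min\Bigl\{1,\ c_0+\frac{sj}k\Bigr\}.$$

Then $f_{U,O}\in\mathcal F$ and $f_{U,O}(O)=1$. If $|S\cap O|\le\beta k$, then $f_{U,O}(S)=\psi_k(|S|)$ by the choice of $g$. If $|S|>Lk$ with $L:=1+1/s$, then both values are $1$.

This is a hiding family with $\psi_k(tk)<a$. By Lemma 3.4, we have $\rho^*_t(\mathcal F)\ge1/a$. Now let $a$ decrease to $a_t(\mathcal F)$. $\square$

**Example 3.6.** The objectives $|S|^2$ are given in [5] as functions that are not augmentable but on which the greedy algorithm is optimal. Taking $X=\emptyset$ and $Y=U$ shows that every class containing all of them has $\tilde a=a=0$. If such a class is hereditary, its greedy ratio is unbounded. If it is closed, so is its optimal ratio.

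Proposition 3.5 also shows that the classical guarantee $1-e^{-t}$ for $tk$ greedy steps [17] holds on every closed class, once the optimum is replaced by the best efficient guarantee.

**Corollary 3.7.** *For all $t,\tau\in\mathbb N$, we have $(1-e^{-t/\tau})\,\rho^G_t(\mathcal F)\le\rho^*_\tau(\mathcal F)$. Moreover,*

$$\lim_{t\to\infty}\rho^G_t(\mathcal F)=\lim_{t\to\infty}\rho^*_t(\mathcal F)=\inf\{\alpha/\gamma:\text{all members of }\mathcal F\text{ are }\gamma\text{-}\alpha\text{-augmentable}\}.$$

*Proof.* Lemma 2.1 with $\alpha=1/\tau$ and Proposition 3.5 give

$$(1-e^{-t/\tau})\rho^G_t\le1/a_\tau\le\rho^*_\tau\le\rho^G_\tau.$$

Both sequences of ratios are non-increasing, so both limits equal $\inf_\tau1/a_\tau$. This is the stated infimum, because $\gamma$-$\alpha$-augmentability of $\mathcal F$ implies $a_\tau\ge\gamma/\alpha$ for all $\tau\ge1/\alpha$. $\square$

For normal classes, we can remove the term $c_0$ and give the visible function $\psi_k$ exponentially decreasing gains. This completes the proof of Theorem 1.5.

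**Proposition 3.8.** *If $\mathcal F$ is normal, then $\rho^*_t(\mathcal F)=\rho^G_t(\mathcal F)=1/(1-e^{-t\gamma(\mathcal F)})$ for every $t\in\mathbb N$.*

*Proof.* The upper bound on $\rho_t^G$ follows from Lemma 2.1. For the lower bound on $\rho_t^*$, fix $s>\gamma(\mathcal F)$ and $L\ge1$.

We first find $h\in\mathcal F$ as in Lemma 3.2 with $c_0(h)=0$ and $c_1(h)<s$. If $\gamma(\mathcal F)=1$, take $h(S)=|S|$ on one element. Otherwise, choose $\gamma$ with $\gamma(\mathcal F)<\gamma<\min\{s,1\}$. Lemma 3.1 with $\alpha=\gamma$ yields $h'$ with $c_1(h')<\gamma\,(1-c_0(h'))$ and $c_2(h')>0$. In particular, $c_0(h')<1$. Since $\mathcal F$ is normal, we may take $h:=(h'-c_0(h'))/(1-c_0(h'))$.

Fix $s'$ with $c_1(h)<s'<s$. Choose $\beta$ so small that Lemma 3.2 applies with $s'$ in place of $s$, and that $s(1-s\beta)\ge s'$. For $k>s$, the numbers $p_j:=\frac sk(1-\frac sk)^j$ decrease. By Bernoulli's inequality, they are at least $s'/k$ for $j\le\beta k$. For large $k$, we thus obtain $g\in\mathcal F$ with $g(O)\ge1$ and

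$$g(B)=1-(1-s/k)^{|B|}\qquad\text{for }|B|\le\beta k.$$

Let $R$ contain each element of $U\setminus O$ independently with probability $s/k$, and set

$$f'(S):=\mathbb E\min\{1,\ g(S\cap O)+|S\cap R|\}=1-(1-s/k)^{|S\setminus O|}\bigl(1-\min\{1,g(S\cap O)\}\bigr).$$

This is a finite convex combination of members of $\mathcal F$, so $f'\in\mathcal F$. We have $f'(O)=1$, and $f'(S)=1-(1-s/k)^{|S|}$ whenever $|S\cap O|\le\beta k$. Hence

$$f_{U,O}(S):=\min\Bigl\{1,\ f'(S)+\frac{|S|}{Lk}\Bigr\},\qquad\psi_k(j):=\min\Bigl\{1,\ 1-\Bigl(1-\frac sk\Bigr)^j+\frac j{Lk}\Bigr\}$$

is a hiding family. Lemma 3.4 gives $1/\rho^*_t(\mathcal F)\le1-e^{-ts}+t/L$. Let $L\to\infty$ and $s\to\gamma(\mathcal F)$. $\square$

### 3.3. Objectives Given by Circuits

Our lower bounds do not depend on the objective being a black box. We use two known results.

- *Guruswami and Sudan* [11]: Given $M$ distinct points in $\mathbb F_k^2$ and $d\ge1$, one can list all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dM}$ of the points, in time polynomial in $M$ and $k$.
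- *Valiant and Vazirani* [20]: If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

**Theorem 3.9.** *Let $\mathcal F$ be the closed class generated by a set of rational-valued objectives. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm that receives $f\in\mathcal F$ as a Boolean circuit has a ratio below $1/a(\mathcal F)$. For the normal class generated by such a set, the same holds with the bound $1/(1-e^{-\gamma(\mathcal F)})$.*

*Proof.* Suppose that an algorithm has a smaller ratio $\rho$. The proofs of Propositions 3.5 and 3.8 give a hiding family with $\limsup_k\psi_k(k)<1/\rho$. By Lemma 2.2, any violation of (2.1) that they need can be found in a generator. We may therefore take $h$, $s$, $\beta$ and $L$ to be rational. Then $f_{U,O}$ and $\psi_k$ can be evaluated exactly in polynomial time.

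Given a formula with variables $z_0,\dots,z_d$, choose a sufficiently large prime $k=O(d)$ with $\beta^2k>dL$. Let $U:=\mathbb F_k^2$. For an assignment $z$, let $O_z\subseteq U$ be the graph of the polynomial $\xi\mapsto\sum_iz_i\xi^i$. Since $\beta k>\sqrt{dLk}$, we can use [11] to list all $z$ for which a given set $S$ reveals $O_z$.

Build a circuit that computes this list on input $S$. If the list contains a satisfying assignment $z$, the circuit returns $f_{U,O_z}(S)$. Otherwise it returns $\psi_k(|S|)$.

If the formula has a unique satisfying assignment $z$, then this circuit computes $f_{U,O_z}\in\mathcal F$. The algorithm must then return a set that reveals $O_z$ with probability at least $1/\rho-\psi_k(k)$, which is bounded away from zero. Decoding this set finds $z$, so $\mathrm{NP}=\mathrm{RP}$. $\square$

## 4. Separating the Greedy Ratio from the Optimal Ratio

In this section, we prove Theorem 1.6. We construct a closed class in which the elements preferred by the greedy algorithm destroy the gains of the optimum. An algorithm that selects each element only with small probability avoids most of this damage.

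Fix $\varepsilon\in(0,\frac17)$ and set $\delta:=\varepsilon^3$. For a set $T$, let $T_\varepsilon$ contain each element of $T$ independently with probability $\varepsilon$. Given an objective $f$, sets $X,Y,T\subseteq U$ and $R\subseteq T$, write

$$Z_f(R):=f(X)+\varepsilon f(X\cup R)+\sum_{y\in Y\setminus T}f(y\mid X\cup R).$$

All terms are nonnegative, so

$$Z_f(R)\ge\varepsilon f(X\cup R)\quad\text{and}\quad Z_f(R)\ge\varepsilon f(X\cup R\cup\{y\})\ \text{ for all }y\in Y\setminus T.\tag{4.1}$$

Let $\mathcal K$ be the class of all objectives $f$ such that, for all $X,Y,T\subseteq U$,

$$\mathbb E\min\{Z_f(T_\varepsilon),\ \varepsilon f(X\cup Y)\}\ge(1-\varepsilon)\,\delta f(X\cup Y).\tag{4.2}$$

The case $T=\emptyset$ shows that $a(\mathcal K)>0$, so $\rho^G(\mathcal K)<\infty$. Finally, define an objective on $\{x,y_1,y_2\}$ by

$$\varphi(S):=\begin{cases}1,&\text{if }\{y_1,y_2\}\subseteq S,\\ \delta,&\text{if }\{y_1,y_2\}\not\subseteq S\text{ and }x\in S,\\ \delta|S|/2,&\text{otherwise.}\end{cases}$$

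**Lemma 4.1.** *The class $\mathcal K$ contains $\varphi$ and is closed.*

*Proof.* Fix $X,Y,T$, and let $D\subseteq X\cup Y$ be inclusion-wise minimal with $\varphi(D)=\varphi(X\cup Y)$. Then $|D|\le1$ or $D=\{y_1,y_2\}$.

Suppose that at most one element of $D$ lies outside $X\cup T$. With probability at least $\varepsilon^2$, we have $D\cap T\subseteq T_\varepsilon$. In this event, (4.1) gives $Z_\varphi(T_\varepsilon)\ge\varepsilon\varphi(D)$. The left side of (4.2) is thus at least $\varepsilon^3\varphi(X\cup Y)$.

Otherwise, both $y_1$ and $y_2$ lie in $Y\setminus(X\cup T)$, and $\varphi(X\cup Y)=1$. If $x\in X$, then always $Z_\varphi\ge\varphi(X)=\delta$. If $x\notin X$, then $X\cup T_\varepsilon=\emptyset$ with probability at least $1-\varepsilon$, and in this event the gains of $y_1$ and $y_2$ sum to $\delta$. Since $\delta\le\varepsilon$, (4.2) holds in both cases. Hence $\varphi\in\mathcal K$.

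Condition (4.2) for a minor of $f$ is a special case of the condition for $f$, which gives (C1). The condition is unaffected by elements on which $f$ does not depend. Its right side is linear in $f$, and its left side is positively homogeneous and superadditive. This gives (C2). The class contains all modular functions, since they are sums of copies of the restriction of $\varphi$ to $\{y_1\}$.

For (C3), let $f\in\mathcal K$ and $f'=\min\{f,c\}$. If no value of $f$ that occurs in $Z_f(R)$ exceeds $c$, then $Z_{f'}(R)=Z_f(R)$. Otherwise, (4.1) gives $Z_{f'}(R)\ge\varepsilon c\ge\varepsilon f'(X\cup Y)$. Write $f'(X\cup Y)=\theta f(X\cup Y)$ with $\theta\in[0,1]$. In both cases,

$$\min\{Z_{f'}(R),\varepsilon f'(X\cup Y)\}\ge\min\{Z_f(R),\varepsilon\theta f(X\cup Y)\}\ge\theta\min\{Z_f(R),\varepsilon f(X\cup Y)\}.$$

Taking expectations shows that $f'\in\mathcal K$. $\square$

The lower bound for the greedy algorithm uses geometrically decreasing weights, as in [3, 5].

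**Proposition 4.2.** *We have $\rho^G(\mathcal K)\ge\frac e{e-1}\cdot\frac1\delta$.*

*Proof.* Let $k$ be even, and partition a set $O$ of size $k$ into pairs $P_1,\dots,P_{k/2}$. Let $w_i:=\frac1k(1-\frac1k)^{i-1}$ for $i\in[k]$, and let $w_{k+1}:=(1-\frac1k)^k$. Then $\sum_{l\ge i}w_l=kw_i$ for $i\in[k]$.

Take new elements $x_1,\dots,x_{k+1}$. Let $\varphi_{ij}$ be the copy of $\varphi$ on $\{x_i\}\cup P_j$ in which $x_i$ plays the role of $x$. Obtain $f\in\mathcal K$ from $\frac2k\sum_{i,j}w_i\varphi_{ij}$ by deleting $x_{k+1}$.

Let $i\in[k]$. At the set $\{x_1,\dots,x_{i-1}\}$, each $x_l$ with $i\le l\le k$ has gain $\delta w_l\le\delta w_i$. Each element of $O$ has gain $\frac2k\cdot\frac\delta2\sum_{l\ge i}w_l=\delta w_i$. The greedy algorithm may therefore select $x_1,\dots,x_k$, with value $\delta(1-(1-\frac1k)^k)$. Since $f(O)=1$, the claim follows as $k\to\infty$. $\square$

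The better algorithm applies the greedy rule to a subsampled objective. A different combination of subsampling and greedy selection appears in [9]. Together with Lemma 4.1 and Proposition 4.2, the next statement proves Theorem 1.6.

**Proposition 4.3.** *Some algorithm with polynomially many queries has ratio at most $\frac1{(1-7\varepsilon)\delta}$ on all objectives that satisfy (4.2) for $X=\emptyset$.*

*Proof.* Let $v:=f(S^*_k)$. Condition (4.2) with $X=T=\emptyset$ gives

$$(1-\varepsilon)\,\delta f(Y)\le(|Y|+2)\,v\qquad\text{for all }Y\subseteq U.\tag{4.3}$$

If $k$ is below a constant depending on $\varepsilon$, we enumerate all feasible sets. Otherwise, let $F(T):=\mathbb Ef(T_\varepsilon)$ and $\ell:=\lfloor(1-\varepsilon)k/\varepsilon\rfloor$. We perform $\ell$ greedy steps for $F$, stopping early if all elements have been selected. For the final set $T$, we sample $T_\varepsilon$. We return this sample if it is feasible, and $\emptyset$ otherwise.

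The values of $F$ are estimated by sampling. By (4.3), all values of $f$ are $O(nv)$. By Hoeffding's inequality, polynomially many samples ensure that, with probability at least $1-\varepsilon$, all estimates have error at most $\varepsilon\delta v/(2\ell)$. We claim that in this event the final set satisfies

$$F(T)\ge(1-5\varepsilon)\,\delta v.\tag{4.4}$$

Let $D:=(1-2\varepsilon)\delta v-f(\emptyset)$. Since $F$ is monotone and $F(\emptyset)=f(\emptyset)$, we may assume that $D>0$ and that $F(T)<\delta v$ throughout the run. For $y\notin T$, we have $F(y\mid T)=\varepsilon\,\mathbb Ef(y\mid T_\varepsilon)$. So (4.2) with $X=\emptyset$ and $Y=S^*_k$ gives, at every stage,

$$\sum_{y\in S^*_k\setminus T}F(y\mid T)\ge\varepsilon\bigl((1-\varepsilon)\delta v-f(\emptyset)-\varepsilon F(T)\bigr)\ge\varepsilon D.$$

In particular, the algorithm does not stop early, and each step gains at least $\varepsilon D/k-\varepsilon\delta v/\ell$. As $\ell\varepsilon/k\ge1-2\varepsilon$, the final value is at least

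$$f(\emptyset)+(1-2\varepsilon)D-\varepsilon\delta v\ge\bigl((1-2\varepsilon)^2-\varepsilon\bigr)\delta v.$$

This proves (4.4).

Since $\mathbb E|T_\varepsilon|\le(1-\varepsilon)k$, a Chernoff bound shows that the sample is infeasible with probability exponentially small in $k$. By (4.3), its value is always $O(kv)$. For large $k$, discarding infeasible samples thus costs at most $\varepsilon\delta v$. The expected value of the output is at least $(1-\varepsilon)(1-6\varepsilon)\delta v\ge(1-7\varepsilon)\delta v$. $\square$

### 4.1. Necessity of the Closure Properties

If one of the three operations is missing, the gap between the two ratios can be infinite.

**Proposition 4.4.** *For each of (C1), (C2) and (C3), there is a class that meets all other requirements of a closed class and has $\rho^*<\infty=\rho^G$.*

*Proof.* Write $[\,\cdot\,]$ for the indicator of a statement. For $k=2$ and $\eta>0$, the greedy algorithm obtains only $2\eta$ on

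$$f_\eta(S):=[\{1,2\}\subseteq S]+\eta\,|S\cap\{3,4\}|.$$

Without (C3), take all polynomials of degree at most two in the indicators $[u\in S]$, with nonnegative coefficients. This class contains every $f_\eta$, and $O(n^2)$ queries determine any of its members.

Without (C2), take all objectives on at most four elements, together with all functions $\min\{c,\ w_0+\sum_{u\in S}w_u\}$ with nonnegative coefficients. The former include every $f_\eta$ and are solved by enumeration. The latter are solved by selecting the $k$ best singletons.

Without (C1), take all objectives that satisfy (4.2) for $X=\emptyset$. By the proof of Lemma 4.1, this class contains the modular functions and is closed under deletion, sums and truncation. By Proposition 4.3, its optimal ratio is finite.

We claim that this class contains $f(S):=\max\{[x\in S],\ |S\setminus\{x\}|\}$ on every ground set containing $x$. For $Y\subseteq\{x\}$, (4.1) shows that the left side of (4.2) is at least $\varepsilon^2f(Y)$. Otherwise, let $Y':=Y\setminus\{x\}$, so that $f(Y)=|Y'|$. Whenever $x\notin T_\varepsilon$, the minimum in (4.2) is at least $\varepsilon(|Y'\cap T_\varepsilon|+|Y'\setminus T|)$. Its expectation is thus at least $(1-\varepsilon)\varepsilon^2f(Y)$, which proves the claim.

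The set $\{x\}$ is a greedy solution for $f$ of value $1$ at which all gains vanish, while $f(U)=n-1$ for $n\ge2$. Hence $\tilde a=0$, and Theorem 1.2 gives $\rho^G=\infty$. $\square$

## 5. Outlook

For closed classes, augmentability characterizes approximability by any efficient algorithm and determines the optimal ratio up to a factor of $\frac e{e-1}$. For normal classes, the submodularity ratio determines it exactly. We have not determined the exact optimal ratio of closed classes that are not normal. By Theorem 1.6, this requires algorithms other than the greedy algorithm.

Our lower bounds for arbitrary algorithms apply to closed classes, and not to each subclass. For example, matching objectives are not closed under sums over overlapping ground sets. Theorem 1.2 applies to them directly, whereas Theorem 1.4 applies to the class that they generate. It would be interesting to know which weaker closure properties allow a classification once running time is counted as well as queries.

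Finally, one may ask for a similar theory for matroid constraints. There the greedy algorithm fails even on normal classes with a positive submodularity ratio [10]. Is there a single algorithm that is within an absolute constant of the best one on every closed class?
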